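# Uniform sampling of binary matrices with fixed row sums and column sums by a Curveball algorithm without failed trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Curveball algorithm randomizes a binary matrix by trading entries between two rows. Some row pairs cannot trade, and Carstens [Phys. Rev. E **91**, 042812 (2015)] showed that skipping them biases the sample. We ask whether failed trades are really necessary, and prove that they are not. For all row sums and column sums that admit more than one matrix, every failed trade can be replaced by a successful one while the uniform distribution remains stationary. The new chain makes every trade at least as likely as before, so its spectral gap is never smaller and no estimate has larger asymptotic variance. It is aperiodic unless every chain of successful trades is periodic. For a family of $n\times4$ matrices its relaxation time is at most $6(n-1)$, against at least $n(n-1)/4$ for any symmetric trading rule that selects rows without looking at the matrix. We also remove the failed moves from the switching method, for binary matrices and for simple undirected graphs.

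## I. INTRODUCTION

Null models in ecology, psychometrics and network science call for uniformly random binary matrices with given row sums and column sums, or *margins*. These are usually produced by a Markov chain. The switching method flips one $2\times2$ checkerboard at a time. The Curveball algorithm [1] selects two rows and redistributes the columns in which they differ. Carstens [2] proved that it samples uniformly.

Both methods attempt moves that fail, and discarding these attempts causes bias. Existing remedies count the failures as steps, reweight the sample, or add a Metropolis–Hastings test that can itself fail [3–6]. For the Curveball algorithm, Ref. [2] separates two kinds of failure. A *no-trade shuffle* happens to return the two rows unchanged, and excluding it is harmless apart from periodicity. A *no-trade row pair* consists of two rows of which one contains the other. Selecting uniformly among the remaining pairs gives a biased chain, and Ref. [2] concludes that these failures have to be kept.

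That conclusion rests on one particular way of avoiding them. In this paper we ask whether *any* chain of trades can sample uniformly without ever repeating a state, and whether it must pay for this with slower convergence.

The closest earlier work is the following. Verhelst [6] avoids no-trade pairs and corrects the bias by importance weights or by rejections. The Rectangle Loop algorithm [7] makes failed switches less frequent. The recent Snake algorithm [8] never fails, but it achieves this by flipping alternating loops of unrestricted length instead of making switches or trades. For the Curveball algorithm on $n$ rows, Fu, Qin and Wang [9] proved that the relaxation time is at most $\binom n2$, which is sharp.

We show that no failed trade is needed and that the spectral gap does not suffer. The reason is a conservation law. The number of row pairs that can trade varies from matrix to matrix, but the sum $W$ of their largest possible trade sizes does not. This identity is elementary and is a form of an observation of Wright and Reeves [10] on nestedness. We know of no earlier use of it to remove failed moves. Our main chain dominates the Curveball algorithm transition by transition, and its relaxation time is at most $\min\{\binom n2,3W\}$.

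Section II proves the conservation law and identifies the only weighting by set differences that removes no-trade row pairs without bias. Section III constructs the main chain. Section IV bounds both ends of its spectrum and gives an example with a gain of order $n$. Section V treats switches and graphs, and Sec. VI concludes.

## II. SELECTING ROW PAIRS THAT CAN TRADE

### A. Notation and known results

Let $S$ be the set of binary $n\times m$ matrices with row sums $r_1\ge\dots\ge r_n$ and column sums $c_1,\dots,c_m$. We assume throughout that $|S|\ge2$, and write $K=\binom n2$. As in Ref. [2], $A_i$ is the set of columns in which row $i$ of $A$ has a one, and $A_{i-j}=A_i\setminus A_j$.

For a row pair $\theta=\{i,j\}$, the *trade class* $F_\theta(A)$ consists of the matrices in $S$ that agree with $A$ outside rows $i$ and $j$. Put

$$w_\theta=\min\{|A_{i-j}|,|A_{j-i}|\},\qquad N_\theta=|F_\theta(A)|=\binom{|A_{i-j}|+|A_{j-i}|}{w_\theta}.$$

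Thus $w_\theta$ is the size of the largest trade between the two rows, and $\theta$ is a no-trade pair exactly when $w_\theta=0$. The sets $A_i\cap A_j$ and $A_i\cup A_j$ and the sizes of both set differences are constant on $F_\theta(A)$. Two distinct matrices share at most one trade class.

The Curveball algorithm, with transition matrix $P^{CB}$, selects $\theta$ uniformly and moves to a uniform element of $F_\theta(A)$. When $w_\theta>0$, a *good shuffle* moves to a uniform element of $F_\theta(A)\setminus\{A\}$. The good-shuffle algorithm $P^{GS}$ of Ref. [2] uses these shuffles, and stays at $A$ when $w_\theta=0$.

A symmetric transition matrix $P$ has the uniform stationary distribution. If $\lambda_2$ is its second largest eigenvalue, its *spectral gap* is $1-\lambda_2$, and its *relaxation time* is the inverse of the gap. The gap is the minimum of $\mathcal E_P(g)/\sum_A g(A)^2$ over nonzero $g$ with sum zero, where

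$$\mathcal E_P(g)=\sum_{\{A,B\}}P_{AB}\,[g(A)-g(B)]^2 .$$

We write $\gamma$ for the gap of $P^{CB}$. With $\bar g_F$ the mean of $g$ on $F$,

$$\mathcal E_{P^{CB}}(g)=\frac1K\sum_F\sum_{A\in F}[g(A)-\bar g_F]^2, \tag{1}$$

where $F$ runs over the trade classes of all row pairs.

**Theorem II.1** (known results).

(a) Switches, and hence trades, connect $S$ [11].

(b) For all margins, $\gamma\ge1/K$ [9, Lemma 4.1 and Theorem 5.1].

(c) Let $P$ and $Q$ be irreducible symmetric transition matrices with $P_{AB}\ge Q_{AB}$ for all $A\ne B$. Then the time average of every function has asymptotic variance under $P$ at most that under $Q$ [12].

### B. A conserved quantity

**Lemma II.2.** Every $A\in S$ satisfies

$$\sum_\theta w_\theta(A)=W:=\sum_{j=1}^n(j-1)r_j-\sum_{k=1}^m\binom{c_k}{2},\qquad 1\le W\le \frac{mn^2}{8}.$$

*Proof.* For $i<j$ we have $r_i\ge r_j$, so $w_{\{i,j\}}=|A_{j-i}|=r_j-|A_i\cap A_j|$. Column $k$ belongs to $\binom{c_k}2$ of these intersections, which gives the identity. Some pair can trade by Theorem II.1(a), so $W\ge1$. Finally,

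$$2W\le\sum_{i<j}|A_i\triangle A_j|=\sum_kc_k(n-c_k)\le mn^2/4.\qquad\blacksquare$$

The lemma also applies to submatrices. For a set $T$ of rows, the sum $W_T=\sum_{\theta\subseteq T}w_\theta$ is therefore unchanged by trades within $T$.

### C. Proof of uniform sampling

Let $h(a,b)=h(b,a)$ be positive for $a,b\ge1$ and zero when $ab=0$. The *$h$-chain* selects $\{i,j\}$ with probability proportional to $h(|A_{i-j}|,|A_{j-i}|)$ and makes a good shuffle. It never repeats a state. The biased chain of Ref. [2] is the case in which all positive weights are equal.

**Theorem II.3.** The $h$-chain has the uniform stationary distribution for all margins if and only if $h(a,b)$ is a constant multiple of $\min\{a,b\}$.

*Proof.* Let $h_\theta$ be the weight of the pair $\theta$, and let $H(A)=\sum_\theta h_\theta$. For distinct $A,B$ in a class of $\theta$ we have $H(A)P_{AB}=h_\theta/(N_\theta-1)$, which is symmetric in $A$ and $B$. The chain is irreducible, so its stationary distribution is proportional to $H$. For $h=\min$ this is constant by Lemma II.2.

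Conversely, suppose that $H$ is constant for all margins. Fix integers $M\ge1$ and $\delta\ge0$. Take row sums $(M+\delta,M,M)$, with $M+\delta$ columns of sum one and $M$ columns of sum two. For nonnegative integers with $x_1+x_2+x_3=M$, build a matrix as follows. Place the ones of the first kind of column so that the rows receive $x_1+\delta$, $x_2$ and $x_3$ of them. Place the zeros of the second kind so that the rows receive $x_1$, $x_2$ and $x_3$ of them.

This matrix has the given margins. Writing $h_\delta(s)=h(s+\delta,s)$, it has

$$H=h_\delta(x_1+x_2)+h_\delta(x_1+x_3)+h_0(x_2+x_3).$$

Comparing $x=(M,0,0)$ with $x=(0,M,0)$ gives $h_\delta(M)=h_0(M)$. Comparing it with $x=(0,s,M-s)$ then gives $h_0(s)+h_0(M-s)=h_0(M)$. Hence $h_\delta(s)=s\,h_0(1)$ for all $s$ and $\delta$. ∎

For example, the counterexample of Ref. [2] has row sums $(2,2,2)$ and column sums $(2,1,2,1)$. In some of its matrices two pairs can trade, with weights $2,2$. In the others three pairs can trade, with weights $2,1,1$. The total is always four, and the unequal transition probabilities $1/10$ and $1/15$ found there both become $1/10$.

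This rule can nevertheless be slow. Take row sums $(M+2,M+2,1,1)$, with two columns of sum three and $2M$ columns of sum one. The only pairs that can trade are $\{1,2\}$, of weight $M$, and $\{3,4\}$, of weight one. The last two rows now change with probability $1/(M+1)$ per step, against $1/12$ in the original algorithm. To avoid such losses we keep the successful trades of the Curveball algorithm and replace only the failed ones.

## III. REPLACING THE FAILED TRADES

For the chain to stay symmetric, a replacement must be reversible by another replacement. It must therefore lead to a matrix that again has a no-trade pair. A trade between two rows outside the failed pair does this automatically. The difficulty lies with trades that involve one of its rows.

### A. Three rows

For a set $T$ of three rows, let $X_T$ be the set of all $(A,\theta)$ such that $A\in S$, $W_T(A)>0$, and $\theta\subset T$ is a no-trade pair of $A$.

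**Lemma III.1.** The set $X_T$ can be partitioned into *groups* of at least two elements, such that the matrices of any two elements of a group are distinct and differ by one trade within $T$.

*Proof.* Write $\theta=\{i,j\}$ with $i<j$, so that $A_j\subseteq A_i$. Let $l$ be the third row of $T$.

*Elements with $r_i>r_j$.* Let $\mathrm{Up}(A)$ be the set of $B\in F_{\{i,l\}}(A)$ with $B_j\subseteq B_i$. Let $\mathrm{Low}(A)$ be the set of $B\in F_{\{j,l\}}(A)$ with $B_j\subseteq B_i$. Each of the two families partitions the matrices in which row $i$ contains row $j$. Put

$$p=|A_l\setminus A_i|,\quad q=|A_j\setminus A_l|,\quad s=|A_{i-j}\setminus A_l|,\quad t=|A_{i-j}\cap A_l|.$$

Within $\mathrm{Up}(A)$, the indices that can move are those of $A_l\setminus A_i$ and $A_{i-j}\setminus A_l$. Within $\mathrm{Low}(A)$, they are those of $A_j\setminus A_l$ and $A_{i-j}\cap A_l$. Hence

$$|\mathrm{Up}(A)|=\binom{p+s}{p},\qquad|\mathrm{Low}(A)|=\binom{q+t}{q}.$$

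Suppose that both sets are singletons. Since $s+t=r_i-r_j>0$, one of the following holds:

- $p=q=0$, so $A_j\subseteq A_l\subseteq A_i$;
- $p=t=0$, so $A_l\subseteq A_j$;
- $s=q=0$, so $A_i\subseteq A_l$.

In each case the three rows are nested, contrary to $W_T>0$.

We assign $(A,\theta)$ to the group $\mathrm{Up}(A)\times\{\theta\}$ if $|\mathrm{Up}(A)|\ge2$, and to $\mathrm{Low}(A)\times\{\theta\}$ otherwise. To see that this is consistent, note that $p$ and $q$ are constant on $\mathrm{Low}(A)$. So are $t=r_l-p-(r_j-q)$ and $s=r_i-r_j-t$. If one member of $\mathrm{Low}(A)$ has a singleton Up set, then all of them do.

*Elements with $r_i=r_j=r_l$.* Here $A_i=A_j\ne A_l$. The three arrangements of these rows within $T$ differ pairwise by an exchange of two rows, which is a trade. Together with their no-trade pairs they form a group.

*Elements with $r_i=r_j\ne r_l$.* Again $A_i=A_j$, and neither of $A_j$, $A_l$ contains the other. Let $C$ be the set of $B\in F_{\{i,l\}}(A)$ in which $\theta'=\{j,l\}$ is a no-trade pair. Then $A\notin C$. Put $a=w_{\theta'}(A)\ge1$ and $\delta=|r_l-r_j|\ge1$.

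If $r_l>r_j$, a member of $C$ is specified by the $a$ elements of $A_l\setminus A_j$ that go to row $i$. If $r_l<r_j$, it is specified by the $a$ elements of $A_j\setminus A_l$ that go to row $l$. In both cases $|C|=\binom{a+\delta}{a}\ge2$.

In the first case $C$ is an Up set for $\theta'$. In the second it is a Low set for $\theta'$, and its members satisfy $B_j=A_i\subseteq B_i\cup B_l$. Thus $B_j\setminus B_l\subseteq B_i$, so they have $s=0$ and singleton Up sets. In both cases $C\times\{\theta'\}$ is one of the groups already formed, and we add $(A,\theta)$ to it.

No other element is added to this group, because $A$ is the only matrix of $F_{\{i,l\}}(A)$ whose rows $i$ and $j$ coincide. The enlarged group still lies in a single trade class. ∎

### B. Description of the algorithm

One step of the *no-fail Curveball algorithm* from the matrix $A$ is as follows.

(a) Select a row pair $\theta$ uniformly. If it can trade, make a good shuffle on $\theta$ and end the step.

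(b) Otherwise, select a row pair $\varphi$ with probability $w_\varphi/W$.

(c) If $\varphi$ is disjoint from $\theta$, make a good shuffle on $\varphi$.

(d) If not, $T=\theta\cup\varphi$ has three rows and $(A,\theta)\in X_T$. Select uniformly another element of the group of $(A,\theta)$, and move to its matrix.

Step (b) amounts to drawing uniformly one of the $W$ triples $(i,j,k)$ with $i<j$, $A_{ik}=0$ and $A_{jk}=1$. For each column, keep a balanced binary tree over the rows whose nodes count zeros, ones and such triples. Keep one further tree over the columns. A draw, or an update of one entry, then takes $O(\log nm)$ operations.

Apart from the groups of three arrangements, a group consists of all splits of an explicit set between two rows, and possibly one extra matrix. To move from a split, draw a uniform split. If it is the current one, move to the extra matrix, or draw again if there is none. From the extra matrix, move to a uniform split. A whole step thus takes $O(m\log nm)$ expected operations, after $O(nm)$ preprocessing.

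### C. Proof of uniform sampling

Let $P^{NF}$ be the transition matrix of this algorithm, and put

$$\kappa=\max\left\{1,\ \frac{\binom{n-2}{2}+1}{W}\right\}.$$

**Theorem III.2.** For all margins with $|S|\ge2$, every step of the no-fail algorithm is a trade that changes the matrix. The matrix $P^{NF}$ is symmetric and irreducible, so its unique stationary distribution is uniform. Moreover,

$$P^{NF}_{AB}\ \ge\ \kappa P^{GS}_{AB}\ \ge\ \kappa P^{CB}_{AB}\qquad\text{for all }A\ne B. \tag{2}$$

*Proof.* The first claim holds by construction. Let $A\neq B$ lie in a class of the pair $\psi$, and let $z_\psi$ be the number of no-trade pairs disjoint from $\psi$.

Given a no-trade pair $\theta$ and a triple $T\supset\theta$, step (b) leads to $T$ with probability $W_T/W$, because $w_\theta=0$. Adding the contributions of steps (a), (c) and (d) gives

$$K\,P^{NF}_{AB}=\frac{1+z_\psi w_\psi/W}{N_\psi-1}+\sum_{T\supset\psi}\frac{W_T}{W}\sum_{\Gamma}\frac1{|\Gamma|-1}. \tag{3}$$

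The last sum runs over the groups $\Gamma$ of $X_T$ in which both $A$ and $B$ occur.

The numbers $w_\psi$ and $N_\psi$ are the same for $A$ and $B$. So is $z_\psi$, which depends only on the other rows, and so is $W_T$, by Lemma II.2. Hence (3) is symmetric.

At most $W-1$ pairs other than $\psi$ can trade, so $z_\psi\ge\binom{n-2}2-W+1$. Therefore $1+z_\psi w_\psi/W\ge1+z_\psi/W\ge\kappa$. Since $KP^{GS}_{AB}=1/(N_\psi-1)$ and $KP^{CB}_{AB}=1/N_\psi$, we obtain (2). Irreducibility follows from (2) and Theorem II.1(a). ∎

In particular, unweighted averages along the chain converge to averages over the uniform distribution.

## IV. CONVERGENCE

### A. The spectral gap

**Theorem IV.1.** For all margins with $|S|\ge2$, the no-fail algorithm has spectral gap at least $\kappa\gamma$. Its relaxation time is at most

$$\tau:=\min\left\{\tbinom n2,\ 3W\right\}.$$

The time average of any function has asymptotic variance no larger than under the original or the good-shuffle algorithm.

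*Proof.* By (2), $\mathcal E_{P^{NF}}\ge\kappa\,\mathcal E_{P^{CB}}$. The gap is therefore at least $\kappa\gamma\ge\kappa/K$. We have $3\left[\binom{n-2}2+1\right]-K=(n-3)(n-4)\ge0$, so $K/\kappa\le\tau$. The last claim is Theorem II.1(c). ∎

### B. Periodicity and the smallest eigenvalue

A chain that never stays put might be periodic, or nearly so. Convergence in distribution therefore also requires a bound on its smallest eigenvalue $\lambda_{\min}$.

Call a row pair *large* if $N_\theta\ge3$ and *small* if $N_\theta=2$. The rows of a small pair have equal sums and differ in two columns, and their only trade exchanges them. Let $V(A)$ be the number of large pairs. Let $U(A)$ be the number of small pairs in which at least one row is *repeated*, that is, equal to another row of $A$. An *orbit* is the set of matrices in $S$ with a given multiset of rows. Both $V$ and $U$ are constant on orbits.

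If $V(A)=0$, no trade leaves the orbit of $A$, so this orbit is all of $S$. Hence $V+U$ vanishes either everywhere or nowhere. In the first case we call the margins *pathological*.

For pathological margins, every trade transposes two unrepeated rows and so changes the parity of their arrangement. Every chain of trades without repeated states then has period two. Permutation matrices and their complements are examples; the complements should be added to the periodic class of Ref. [2, Lemma III.1]. For switches, the bipartite state graphs were characterized by Brualdi and Manber [13].

**Lemma IV.2.** If the margins are not pathological, then $K\gamma\le3[V(A)+U(A)]$ for every $A\in S$.

*Proof.* Write $V=V(A)$ and $U=U(A)$.

*Case $V=0$.* Then $S$ is one orbit and $U\ge1$. Choose a row $A_i$ that occurs $k\ge2$ times and can trade with $d\ge1$ rows. Then $U\ge kd$.

Let $g$ be the indicator that row $i$ equals $A_i$, and let $\rho$ be its mean. At least $k+d$ rows have sum $r_i$, so by symmetry $\rho\le k/(k+d)$. The function $g$ is nonconstant on exactly $\rho|S|d$ classes, each of which contributes $1/2$ to the sum in (1). Also $\sum(g-\rho)^2=\rho(1-\rho)|S|$. Hence

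$$K\gamma\le\frac{d}{2(1-\rho)}\le\frac{k+d}2\le kd\le U.$$

*Case $V\ge1$.* Take a large pair $\{i,j\}$, and indices $u\in A_{i-j}$ and $v\in A_{j-i}$. Let $B$ be the result of trading $u$ for $v$. Since the pair is large, $B_i\ne A_j$, so $A$ and $B$ lie in different orbits.

Choose a nonzero $g$ with sum zero that is constant on each of these two orbits and vanishes elsewhere. Classes of size two contribute nothing to (1), and a larger class $F$ contributes at most $\sum_F g^2$. Thus

$$K\gamma\le\max\{V(A),V(B)\}.$$

It remains to bound $V(B)$. Call a row $l\notin\{i,j\}$ *quiet* if it forms no large pair with $i$ or $j$ in $A$. We claim that a quiet row also forms none in $B$, unless $A_l$ equals $B_i$ or $B_j$. There are three possibilities.

1. *$A_l$ is nested with both $A_i$ and $A_j$.* Then it lies in their intersection or contains their union, so it is nested with $B_i$ and $B_j$.

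2. *$A_l$ is nested with just one of them, say $A_j$.* Then it arises from $A_i$ by replacing some index $x$ by some index $y$. If $A_l\supseteq A_j$, then $y=v$. Either $x=u$ and $A_l=B_i$, or $A_l$ forms a small pair with $B_i$ and contains $B_j$. If $A_l\subseteq A_j$, then $x=u$. Either $y=v$ and $A_l=B_i$, or $A_l$ forms a small pair with $B_i$ and lies in $B_j$.

3. *$A_l$ forms a small pair with both.* Then $A_{i-j}=\{u,u'\}$ and $A_{j-i}=\{v,v'\}$. The row $A_l$ consists of $A_i\cap A_j$ and one index from each of these two sets. Two of the four choices are $B_i$ and $B_j$. The other two form small pairs with both $B_i$ and $B_j$.

This proves the claim. A row equal to $B_i$ or $B_j$ forms exactly one large pair with $i$ or $j$ in $B$. A row equal to $B_i$ also forms a small pair with $i$ in $A$, and this pair is counted by $U$ if there are at least two such rows. The same holds for $B_j$. So quiet rows contribute at most $U+2$ large pairs in $B$.

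Each row that is not quiet forms at least one large pair with $i$ or $j$ in $A$, and at most two in $B$. The pair $\{i,j\}$ and the pairs disjoint from it keep their class sizes. Therefore

$$V(B)\le(2V-1)+(U+2)\le3(V+U).\qquad\blacksquare$$

**Theorem IV.3.** If the margins are not pathological, the no-fail algorithm is aperiodic and

$$1+\lambda_{\min}\ge\max\left\{\frac{\kappa\gamma}6,\ \frac1{2\tau}\right\}.$$

After $t$ steps from any matrix, its total variation distance from the uniform distribution is at most $\frac12|S|^{1/2}e^{-t/(2\tau)}$.

*Proof.* Since $P^{NF}$ is symmetric with zero diagonal,

$$\langle f,(I+P^{NF})f\rangle=\sum_{\{A,B\}}P^{NF}_{AB}[f(A)+f(B)]^2. \tag{4}$$

For any set $F$ of $N$ matrices,

$$\sum_{\{A,B\}\subseteq F}[f(A)+f(B)]^2=(N-2)\sum_Ff^2+\Big(\sum_Ff\Big)^2. \tag{5}$$

In a trade class of size $N\ge3$, every transition has probability at least $\kappa/[K(N-1)]$. By (5), these classes together contribute at least $\frac{\kappa}{2K}\sum_AV(A)f(A)^2$ to (4).

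Next fix an orbit $O$. Take two rows $X,Y$ that form a small pair and occur $k\ge2$ and $k'\ge1$ times. The trades that exchange an $X$ with a $Y$ are the edges of a graph on $O$, and each has probability at least $\kappa/K$. Rearranging two copies of $X$ and one copy of $Y$ gives a triangle in this graph.

Each matrix lies in $\binom k2k'$ such triangles, and each edge lies in $k-1$. By (5) with $N=3$, these edges contribute at least $\frac\kappa K\cdot\frac{kk'}2\sum_Of^2$. Summing over the unordered pairs $\{X,Y\}$ and over the orbits gives $\frac\kappa{2K}\sum_AU(A)f(A)^2$.

No transition has been used twice, so

$$1+\lambda_{\min}\ge\frac{\kappa}{2K}\min_A[V(A)+U(A)].$$

Lemma IV.2 gives the first bound. The second follows from $V+U\ge1$ and $K/\kappa\le\tau$. Together with Theorem IV.1, every eigenvalue other than $1$ has absolute value at most $1-1/(2\tau)$. The last claim follows from the spectral decomposition and the Cauchy–Schwarz inequality. ∎

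Outside the pathological class, near-periodicity therefore costs at most a factor of six, whatever the margins.

### C. An example with a gain of order $n$

The counterexample of Ref. [2] is, up to the order of the columns, the case $n=3$ of the following family.

**Theorem IV.4.** Let $n\ge3$, let all row sums be two, and let the column sums be $(1,1,n-1,n-1)$. The no-fail algorithm has relaxation time at most $6(n-1)$, and the Curveball algorithm has relaxation time $\binom n2$.

More generally, consider any chain that draws the row pair from a fixed distribution and then moves within the trade class by a symmetric transition matrix. Its relaxation time is at least $n(n-1)/4$.

*Proof.* Here $W=n(n-1)-2\binom{n-1}2=2(n-1)$, so the first bound follows from Theorem IV.1.

In each matrix all rows equal $\{3,4\}$, except for one of the following:

- two rows $\{1,3\}$ and $\{2,4\}$;
- two rows $\{1,4\}$ and $\{2,3\}$;
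- one row $\{1,2\}$.

Let $g$ equal $1$, $-1$ and $0$ in these three cases. It has sum zero, and $\sum g^2=2n(n-1)=4K$.

For each row pair, $g$ is nonconstant on only one class, namely the one in which all other rows equal $\{3,4\}$. On this class its values are $1,1,-1,-1,0,0$. Equation (1) gives $\mathcal E_{P^{CB}}(g)=4$, so $\gamma\le1/K$. Equality follows from Theorem II.1(b).

Any symmetric transition matrix $Q$ on this class satisfies $\mathcal E_Q(g)\le2\sum g^2=8$. Averaging over the row pair, the general chain has $\mathcal E(g)\le8$, and so its gap is at most $2/K$. ∎

## V. SWITCHES AND GRAPHS

### A. The switching method

The conservation law also gives a short rule for single switches. Draw uniformly one of the $W$ triples $(i,j,k)$ with $i<j$ and $k\in A_{j-i}$. Then draw $k'$ uniformly from $A_{i-j}$, which is nonempty because $r_i\ge r_j$. Flip the checkerboard in rows $i,j$ and columns $k,k'$.

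**Theorem V.1.** For all margins with $|S|\ge2$, this chain makes a switch at every step and is symmetric and irreducible. It is aperiodic unless the margins are pathological. Every switch is at least as likely as in the chain that selects two rows and two columns uniformly. The relaxation time is at most $W\le mn^2/8$.

*Proof.* A given switch in rows $i<j$ has probability $1/(W|A_{i-j}|)$, and it preserves $|A_{i-j}|$. This proves symmetry, and irreducibility follows from Theorem II.1(a). Since $W\le Km/2$ and $|A_{i-j}|\le m-1$, this probability is at least $1/[\binom n2\binom m2]$.

The switches within a trade class form a Johnson graph, whose smallest nonzero Laplacian eigenvalue is $|A_{i-j}|+|A_{j-i}|$ [14]. The class therefore contributes at least $W^{-1}\sum_F(g-\bar g_F)^2$ to $\mathcal E(g)$. By (1), the gap is at least $K\gamma/W\ge1/W$. Class-by-class comparisons of this kind appear in Refs. [9,15].

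If the margins are not pathological, there is a large pair or a small pair with a repeated row. Either one gives a triangle of switches, so the chain is aperiodic. ∎

For comparison, uniform selection of two rows and two columns has worst-case relaxation time $\frac12\binom n2\binom m2$ [9].

### B. Simple undirected graphs

Consider the simple graphs with degrees $d_1\ge\dots\ge d_n$, and suppose that there are at least two. Let $G_i$ be the neighborhood of vertex $i$, and put $G_{i-j}=G_i\setminus(G_j\cup\{j\})$.

Draw uniformly a triple $(i,j,v)$ with $i<j$ and $v\in G_{j-i}$. Then draw $u$ uniformly from $G_{i-j}$, and replace the edges $iu,jv$ by $iv,ju$.

**Theorem V.2.** Each step produces a different simple graph with the same degrees. The chain is symmetric and irreducible, so its unique stationary distribution is uniform.

*Proof.* Let $e_{ij}$ indicate whether $ij$ is an edge. For $i<j$,

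$$|G_{j-i}|=d_j-e_{ij}-|G_i\cap G_j|\le d_i-e_{ij}-|G_i\cap G_j|=|G_{i-j}|,$$

so $u$ exists. The new edges are not loops and were absent before. The number of triples is

$$W'=\sum_j(j-1)d_j-\frac12\sum_jd_j-\sum_j\binom{d_j}2,$$

which depends only on the degrees.

The choice $(i,j,v,u)$ has probability $1/(W'|G_{i-j}|)$. It preserves $|G_{i-j}|$ and is undone by the choice $(i,j,u,v)$, which proves symmetry. Every switch arises from some choice, and switches connect the graphs with given degrees [16]. Hence $W'>0$ and the chain is irreducible. ∎

### C. Forbidden entries

The results do not extend to arbitrary forbidden entries. Take the $3\times3$ permutation matrices with entries $(1,3)$ and $(3,1)$ forbidden. There are three of them, and trades join them in a path. Any chain without repeated states spends half of its time at the middle matrix, so here failed trades really are necessary.

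## VI. CONCLUSION

For binary matrices without forbidden entries, the Curveball algorithm does not need failed trades. The bias found in Ref. [2] comes from treating all pairs that can trade alike, and it disappears when each pair is weighted by its largest trade. Using these weights only after a failure gives a chain that always moves and makes every trade at least as likely as before.

Our comparisons count steps. The no-fail algorithm needs more bookkeeping per step, and we make no claim about run times in practice. The proven gain is largest when $W$ is small compared with $n^2$, as happens for highly nested matrices. When $W$ is large, our bound on the relaxation time remains $\binom n2$. We leave open whether some rule for selecting row pairs achieves a relaxation time close to linear in $n$ for all margins. By Theorem IV.4, such a rule would have to look at the matrix.
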